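\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tm}{t_{\max}}

\begin{document}
\title{Order-Optimal Age of Incorrect Information and the Value of Preemption for Lazy Random Walks on Transitive Graphs under Generic Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the Age of Incorrect Information (AoII) can be made over a channel with a generic i.i.d.\ delay. The source is any transitive Markov chain whose last observed state remains its most likely state, such as the lazy random walk on a vertex-transitive graph. The receiver holds the last delivered value, acknowledgments are instantaneous, and the time penalty satisfies a doubling condition. For a non-preemptive transmitter, we determine the minimum cost up to a factor that depends only on the penalty, by a formula in the return probabilities and the delay distribution. A threshold policy whose timer restarts at every delivery is optimal up to such a factor. In contrast, every single threshold on the AoII itself can lose a factor of order $N$ on an $N$-state source. When transmissions are free, we also determine the preemptive minimum up to constants. If, in addition, the transition matrix is an $N\times N$ symmetric positive semidefinite matrix, then preemption reduces the linear AoII by a factor $O(\log N)$ relative to the best fixed timeout, and this order is attained.
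\end{abstract}

\section{Introduction}
A remote monitor is useful only while its picture of the monitored process is accurate. The Age of Information (AoI)~\cite{kaul} measures how old that picture is. The Age of Incorrect Information (AoII)~\cite{aoii} measures how long it has been wrong, and a time penalty function turns this duration into a cost~\cite{enabler}. The best way to update the monitor therefore depends on both the source and the channel.

Chen and Ephremides~\cite{source} analyzed AoII under a generic random delay. For a two-state symmetric source, they computed the AoII of every threshold policy, with and without a timeout. They closed by asking for the optimal policy and the optimal preemptive policy, and proposed extensions to richer sources and penalties. For the two-state source, they have shown that threshold $1$ is optimal under a condition on the parameters~\cite{delay}, and have found optimal preemptive policies for particular delay distributions~\cite{preempt}. Multi-threshold policies for larger sources are studied in~\cite{ctmc,dual}. In~\cite{dual}, which allows phase-type delay, an update is withdrawn whenever the source moves, and the thresholds are found numerically. For general sources with hybrid ARQ, a threshold structure is observed in~\cite{harq} but not proved. To our knowledge, these works leave open how the minimum AoII of a large source depends on the delay, and how much preemption is worth.

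The obstacle is stale delivery. With two states, a delivered update is correct with probability at least $1/2$, however late it arrives. With many states, it may almost always be wrong on arrival and become correct later, when the source returns. One error can then outlast many transmissions. The transmitter must decide how long to leave each update in place, and it may use the whole source path to do so, or send predictions instead of samples.

We resolve these questions up to constant factors for transitive sources whose last observed state remains the most likely one, with a receiver that holds the last delivered value and a doubling time penalty. The constants depend on neither the source nor the channel. Our contributions are the following. 1)~We give a formula for the minimum cost without preemption, and show that a one-parameter timer policy attains it up to a constant (Theorem~\ref{thm-main}). 2)~We show that the single-threshold policies of~\cite{source} can lose a factor proportional to the number of states (Theorem~\ref{thm-threshold}). 3)~For free transmissions, we reduce the preemptive problem, up to constants, to a stopping problem for one update (Theorem~\ref{thm-pre}). 4)~For free transmissions and $N$-state sources with a symmetric positive semidefinite transition matrix, we show that the largest gain of preemption over a fixed timeout is of order $\log N$ for linear AoII (Theorem~\ref{thm-log}).

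Several ingredients come from elsewhere. Waiting after a delivery was shown to help for AoI in~\cite{wait} and for mean-square error in~\cite{wiener}. The best mean delivery time under restarts is due to Luby, Sinclair and Zuckerman~\cite{luby}, and our stopping ratio has the form of a Gittins index~\cite{gittins}. The bounds on hitting probabilities by expected visit counts are classical, and one tail estimate follows the argument of Hoffmann-J\o rgensen~\cite{hj}.

Section~\ref{sec-system} describes the system. Sections~\ref{sec-analysis} and~\ref{sec-pre} treat the non-preemptive and the preemptive transmitter, and Section~\ref{sec-examples} evaluates the formula on examples. The appendices contain the proofs.

\section{System Overview}\label{sec-system}
\subsection{System Model}
Time is slotted. The source $X_0,X_1,\dots$ is a Markov chain on a finite or countable set, with transition matrix $P\neq I$. Throughout the paper, it satisfies two assumptions.
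\begin{itemize}
\item \textbf{Assumption A}: The source is transitive. That is, for any states $x$ and $y$, some permutation of the states preserves $P$ and maps $x$ to $y$. Hence $u_t\triangleq P^t(x,x)$ does not depend on $x$.
\item \textbf{Assumption B}: The last observed state remains the most likely one. That is, $P^t(x,y)\le u_t$ for all $x$, $y$ and $t$.
\end{itemize}
It follows that $0<u_1<1$ and that $u_{t+1}=\sum_zP(x,z)P^t(z,x)\le u_t$.

\begin{remark}
Under Assumption A, Assumption B holds whenever $P$ is symmetric and positive semidefinite, since $P^t$ is then positive semidefinite with constant diagonal. This covers the two-state source of~\cite{source} with $p\le1/2$. It also covers the lazy random walk on any locally finite vertex-transitive graph, such as a complete graph, cycle, hypercube, lattice or regular tree, and any finite vector of independent sources of these kinds.
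\end{remark}

The transmission times $T\in\{1,2,\dots\}$ are i.i.d.\ and independent of the source. The channel has a timeout $\tm\in\{1,2,\dots,\infty\}$. An update started in slot $k$ occupies the channel for $\min(T,\tm)$ slots, beginning with slot $k$. If $T\le\tm$, it is delivered at the start of slot $k+T$. Otherwise, it is discarded. We assume $\Pr(T\le\tm)>0$ and $\E\min(T,\tm)<\infty$. Both channel models of~\cite{source} are special cases.

The estimate $\hat X_k$ is the content of the last delivered update. Initially, $\hat X_0=X_0$ and the channel is idle. The transmitter sees $X_k$ in slot $k$ and learns of deliveries and discards at once. A \emph{policy} is any causal, possibly randomized, rule for starting updates when the channel is idle. An update may carry any state, such as an old sample or a prediction.

\subsection{Age of Incorrect Information}
Slot $k$ is \emph{correct} if $X_k=\hat X_k$ and \emph{wrong} otherwise. The AoII is
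\[
\Delta_k\triangleq k-\max\{j\le k:X_j=\hat X_j\}.
\]
The time penalty $f$ is nondecreasing, and for some $\alpha\ge0$,
\begin{equation}\label{eq-doubling}
f(0)=0<f(1),\qquad f(2n)\le2^\alpha f(n).
\end{equation}
The \emph{linear} AoII of~\cite{source} is $f(n)=n$. Each update has a price $\kappa\ge0$. If $N_K$ is the number of updates started before slot $K$, the cost of policy $\phi$ is
\[
\theta_\phi\triangleq\limsup_{K\to\infty}\frac1K\,\E_\phi\bigg[\sum_{k=0}^{K-1}f(\Delta_k)+\kappa N_K\bigg],
\]
and $\theta^*\triangleq\inf_\phi\theta_\phi$.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $\alpha$, and $A\asymp B$ if $A\lesssim B\lesssim A$. We extend $f$ to real arguments by $f(s)=f(\lceil s\rceil)$. A run of $n$ wrong slots costs $\Phi(n)\triangleq\sum_{j=1}^nf(j)$. From \eqref{eq-doubling}, we have $\Phi(n)\asymp nf(n)$, $f(s+t)\lesssim f(s)+f(t)$, and $f(cs)\le(2c)^\alpha f(s)$ for $c\ge1$.

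\subsection{System Dynamics}
Let $R\triangleq\min\{t\ge1:X_t=X_0\}$ be the return time, which may be infinite, and let $q_j\triangleq\Pr(R>j)$. Every $q_j$ is positive. Splitting on the last visit to $X_0$ gives
\begin{equation}\label{eq-last}
\sum_{s=0}^nu_sq_{n-s}=1,\qquad n\ge0,
\end{equation}
so the return probabilities determine the $q_j$. Define
\[
m(t)\triangleq\sum_{j=0}^tq_j,\quad b(t)\triangleq\sum_{j=1}^tf(j)q_j,\quad a(t)\triangleq\frac{b(t)}{m(t)}.
\]
Thus $a(t)$ is the average penalty in an ideal system where every error is repaired for free after $t$ slots. We also define
\[
G(w)\triangleq\sum_{s=0}^{w-1}u_s,\qquad h_w(t)\triangleq\frac1{G(w)}\sum_{s=0}^{w-1}u_{t+s}.
\]
Note that $h_w(t)$ is nonincreasing in $t$.

The \emph{frozen cost} of a state $y$ on a window of slots is $\sum\Phi(\ell)$, where $\ell$ ranges over the lengths of the maximal runs within the window on which $X_k\ne y$. If the estimate equals $y$ throughout the window, the true penalty on the window is at least the frozen cost.

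\begin{lemma}\label{lem-source}
Let $t,w\ge1$ be integers and let $X_0=x$.
\begin{enumerate}
\item The function $a$ is nondecreasing, $a/\Phi$ is nonincreasing, and
\[
\frac{q_t}{m(t)}\le\frac{a(t)}{\Phi(t)}\le\frac1{t+1}.
\]
In particular, $a(t)\le f(t)$ and $a(2t)\lesssim a(t)$.
\item The expected frozen cost of any $y$ on slots $1,\dots,t$ is $\gtrsim ta(t)$. For $y=x$, we denote it by $H(t)$, and $H(t)\le2ta(t)$.
\item The source visits any given $y$ during $[t,t+w)$ with probability at most $2h_w(t)$. For $y=x$, this probability is at least $h_w(t)$.
\item If $t\le4w$ and the source avoids $x$ during $[t,t+w)$ with probability at least $1/4$, then $a(w)\gtrsim f(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We split the path at its visits to $y$. See Appendix~\ref{app-source}.
\end{proof}

We now turn to the channel. Let $V$ be the total channel time of successive updates, up to and including the first one that is delivered. Let $T^\circ\le V$ be the transmission time of that update. Without a timeout, $V=T^\circ=T$. Define
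\begin{gather*}
\mu\triangleq\E V=\frac{\E\min(T,\tm)}{\Pr(T\le\tm)},\qquad\bar\kappa\triangleq\frac{\kappa}{\Pr(T\le\tm)},\\
\beta\triangleq\bar\kappa+\E[Va(V)],\\
\rho(w)\triangleq\Pr\big(X_t=X_0\text{ for some }t\in[T^\circ,T^\circ+w)\big).
\end{gather*}
Here $\beta$ is the effective price of a delivery, which includes the penalty incurred while the channel is blocked. The number $\rho(w)$ is the probability that a delivered sample is correct in at least one of its first $w$ slots. By Lemma~\ref{lem-source},
\begin{equation}\label{eq-rho}
\E h_w(T^\circ)\le\rho(w)\le2\,\E h_w(T^\circ).
\end{equation}

\section{AoII Analysis}\label{sec-analysis}
\begin{definition}[Timer policy]
The timer counts the consecutive wrong slots that end at the current slot, going back no further than the slot of the last delivery. Under timer policy $w\ge1$, the timer \emph{fires} when it reaches $w$. Starting in that slot, the transmitter sends current samples until one is delivered. Policy $w=\infty$ never transmits. The cost of timer policy $w$ is denoted by $\theta_w$.
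\end{definition}
To choose its transmission times, this policy needs only the acknowledgments and one bit per slot, namely whether the estimate is correct.

\subsection{Cost of the Timer Policy}
Let $\cW\triangleq\{w\ge1:w\ge\mu\text{ or }\rho(w)\ge1/2\}\cup\{\infty\}$. Define
\[
\Psi(w)\triangleq a(w)\left[\frac{f(w/\rho(w))}{f(w)}+\frac{\beta}{\Phi(w)}\right],
\]
and $\Psi(\infty)\triangleq a(\infty)\triangleq\lim_{t\to\infty}a(t)$.

\begin{lemma}\label{lem-upper}
For every $w\in\cW$, we have $\theta_w\lesssim\E a(V)+\Psi(w)$.
\end{lemma}
\begin{proof}
We bound the cost between two deliveries, and then the errors that survive deliveries. See Appendix~\ref{app-upper}.
\end{proof}

\subsection{Minimum Cost}
An arbitrary policy enters the lower bound through one statistic, its delivery rate.

\begin{lemma}\label{lem-lower}
Consider a policy with cost $\theta<\infty$. Let $r$ be a limit point, as $K\to\infty$, of the expected number of deliveries in slots $1,\dots,K$ divided by $K$. Then the following hold.
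\begin{enumerate}
\item $r\mu\le1$ and $r\beta\lesssim\theta$.
\item $\E a(V)\lesssim\theta$.
\item $a(w)\lesssim\theta+r\Phi(w)$ for every $w\ge1$.
\item $a(w)f(w/\rho(w))/f(w)\lesssim\theta+a(w)$ whenever $w\ge2\mu$ and $rw\le9$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first three parts use windows on which the estimate is constant. The last part counts the blocks that contain a correct slot. See Appendix~\ref{app-lower}.
\end{proof}

\begin{theorem}\label{thm-main}
Let the source satisfy Assumptions A and B, and let $f$ satisfy \eqref{eq-doubling}. For every delay distribution, timeout and price allowed in Section~\ref{sec-system},
\[
\theta^*\;\asymp\;\inf_{1\le w\le\infty}\theta_w\;\asymp\;\E a(V)+\inf_{w\in\cW}\Psi(w),
\]
with constants that depend only on $\alpha$. For linear AoII, the constants are absolute, and for finite $w$,
\[
\Psi(w)\asymp a(w)\left[\frac1{\rho(w)}+\frac\beta{w^2}\right].
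\]
\end{theorem}
\begin{proof}
We choose $w$ from the delivery rate of the competing policy and apply Lemmas~\ref{lem-upper} and~\ref{lem-lower}. See Appendix~\ref{app-main}.
\end{proof}

\begin{remark}
The term $\E a(V)$ is the cost of waiting for a delivery, and $a(w)$ is the cost of tolerating errors shorter than $w$. The factor containing $\rho(w)$ accounts for stale deliveries. Finally, $a(w)/\Phi(w)$ bounds the order of the delivery rate, and each delivery costs $\beta$. Since timer policies send only current samples, predictions and knowledge of the size of the error are together worth at most a constant factor.
\end{remark}

When the delay is not too variable, the timer can be set without knowing the source.

\begin{corollary}\label{cor-light}
Consider linear AoII with $\kappa=0$ and $\E V^2\le B\mu^2$, and let $w=\lceil\mu\rceil$. Then $\theta^*$, $\theta_w$ and $a(w)/\rho(w)$ agree up to factors that depend only on $B$.
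\end{corollary}
\begin{proof}
See Appendix~\ref{app-light}.
\end{proof}

\subsection{Comparison with the Threshold Policy}
Threshold policy $\tau$ of~\cite{source} sends the current sample whenever the channel is idle and $\Delta_k\ge\tau$. During a long error, it starts replacing each update before the source has had time to return to it. This can be very costly.

\begin{theorem}\label{thm-threshold}
Consider linear AoII with $\kappa=0$ and no timeout. For every even $N\ge4$, there are an $N$-state source satisfying Assumptions A and B and a bounded delay such that some timer policy has cost $\lesssim N$, while every threshold policy $\tau\in\{0,1,\dots,\infty\}$ has cost $\gtrsim N^2$.
\end{theorem}
\begin{proof}
We use a source with a fast and a slow coordinate, on which a threshold policy transmits in long bursts. See Appendix~\ref{app-threshold}.
\end{proof}

\section{Preemptive Transmitter}\label{sec-pre}
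In this section, $\kappa=0$, and $T$ has any distribution on the positive integers, possibly with infinite mean. A \emph{preemptive} transmitter may discard the update in flight in any slot, and may start another in the same slot. Let $\theta_{\rm pre}$ be the infimum of its cost. Let $\theta_{\rm to}$ be the infimum of $\theta^*$ over all finite timeouts $\tm$ with $\Pr(T\le\tm)>0$. A timeout is a form of preemption that ignores the source, so $\theta_{\rm pre}\le\theta_{\rm to}$.

\subsection{Minimum Cost}
The time scale of the channel is its best mean delivery time under restarts~\cite{luby},
\[
\lambda\triangleq\Big\lceil\inf_{c\ge1}\mu_c\Big\rceil,\qquad\mu_c\triangleq\frac{\E\min(T,c)}{\Pr(T\le c)},
\]
where $c$ ranges over the integers.

\begin{definition}[Abort rule]
Fix $X_0=x$. An abort rule $(y,A)$ consists of a state $y$ and a bounded stopping time $A\ge1$ of the source. An update carrying $y$ starts in slot $0$, and it is delivered if and only if $T\le A$. It is \emph{useful} if it is delivered and the source visits $y$ during $[T,T+5\lambda)$. Define
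\[
\gamma\triangleq\sup_{(y,A)}\frac{\Pr(\text{useful})}{\E\min(T,A)}.
\]
Let $\gamma_0$ be the same supremum over the rules with $y=x$ and constant $A$.
\end{definition}
By Assumption A, neither number depends on $x$. Neither involves the AoII or the penalty.

\begin{theorem}\label{thm-pre}
Under Assumptions A and B, with $\kappa=0$ and $f$ satisfying \eqref{eq-doubling},
\[
\theta_{\rm pre}\asymp a(\lambda)\frac{f(1/\gamma)}{f(\lambda)},\qquad\theta_{\rm to}\asymp a(\lambda)\frac{f(1/\gamma_0)}{f(\lambda)}.
\]
\end{theorem}
\begin{proof}
Each upper bound is attained either by a timer policy with a timeout or by repeating one abort rule. See Appendix~\ref{app-pre}.
\end{proof}

\subsection{Value of Preemption}
\begin{theorem}\label{thm-log}
Let the source be transitive with $N$ states, and let $P$ be symmetric and positive semidefinite. Let $\kappa=0$ and let $f$ satisfy \eqref{eq-doubling}. For every delay distribution,
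\[
\theta_{\rm pre}\le\theta_{\rm to}\lesssim(\log N)^\alpha\,\theta_{\rm pre}.
\]
Conversely, let $f(n)=n^\alpha$ with $\alpha>0$, and let $N=4^d$ with $d\ge1$ an integer. Then some such source has $\theta_{\rm to}\gtrsim(\log N)^\alpha\,\theta_{\rm pre}$ under the constant delay $d$.
\end{theorem}
\begin{proof}
Watching the source for a fraction $1/\log N$ of a transmission raises the chance that the update is useful by at most a constant factor. See Appendix~\ref{app-log}.
\end{proof}

\section{Examples}\label{sec-examples}
We evaluate Theorem~\ref{thm-main} for linear AoII. The two-state source with $p\le1/2$ has $q_j=p(1-p)^{j-1}$ for $j\ge1$. Hence $a(t)\asymp p\min(t,1/p)^2$, and $\rho(w)\ge1/2$ for all $w$. This gives
\[
\theta^*\asymp\min\Big\{\frac1p,\ p\bar\kappa+p\,\E\big[V\min(V,1/p)\big]\Big\}.
\]

Next, consider the lazy simple random walk on $\mathbb Z^n$, and let the constants depend on $n$. By the local limit theorem and the invariance principle~\cite{lawler}, $u_t\asymp(1+t)^{-n/2}$, and the walk avoids $X_0$ during $[t,2t)$ with probability bounded away from zero. Lemma~\ref{lem-source} then gives $a(t)\asymp t$. With $M\triangleq\bar\kappa+\E V^2$, we obtain
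\[
\theta^*\asymp\mu+\inf_{w\in\cW\setminus\{\infty\}}\left[\frac w{\rho(w)}+\frac Mw\right].
\]
\begin{itemize}
\item For $n=1$, \eqref{eq-rho} gives $\rho(w)\asymp1$ when $w\ge2\mu$. Hence $\theta^*\asymp\sqrt M$.
\item For $n\ge3$, let $\varrho\triangleq\E[(T^\circ)^{1-n/2}]$. By \eqref{eq-rho}, $\rho(w)\lesssim\varrho$ for all $w$, and $\rho(w)\asymp\varrho$ when $w\ge2\mu$. Hence $\theta^*\asymp\mu/\varrho+\sqrt{M/\varrho}$.
\item For a constant delay $d\ge2$ and $\kappa=0$, Corollary~\ref{cor-light} gives
\[
\theta^*\asymp\frac{G(d)}{u_d}\asymp\begin{cases}d&n=1,\\ d\log d&n=2,\\ d^{n/2}&n\ge3.\end{cases}
\]
\end{itemize}
The minimum AoI under a constant delay is of order $d$. The minimum AoII of a lattice walk has this order only in dimension one.

\section{Conclusion}
For transitive sources whose last observed state remains the most likely one, we determined the minimum AoII cost under a generic delay up to constant factors. Without preemption, it is enough to restart the threshold timer at each delivery, and omitting the restart can cost a factor of order $N$. With preemption and free transmissions, the problem reduces to a stopping problem for one update. For symmetric positive semidefinite transition matrices and linear AoII, a fixed timeout is then within a factor of order $\log N$ of optimal, and this order cannot be improved.

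We have not optimized the constants, and we do not identify exactly optimal policies. Sources without transitivity, receivers that change their estimate between deliveries, and shared channels are not covered.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{aoii} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. Netw.}, vol. 28, no. 5, 2020.
\bibitem{enabler} A. Maatouk, M. Assaad, and A. Ephremides, ``The age of incorrect information: An enabler of semantics-empowered communication,'' \emph{IEEE Trans. Wireless Commun.}, vol. 22, no. 4, 2023.
\bibitem{source} Y. Chen and A. Ephremides, ``Analysis of age of incorrect information under generic transmission delay,'' arXiv:2212.14381.
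\bibitem{delay} Y. Chen and A. Ephremides, ``Minimizing age of incorrect information over a channel with random delay,'' arXiv:2301.06150.
\bibitem{preempt} Y. Chen and A. Ephremides, ``Preempting to minimize age of incorrect information under transmission delay,'' arXiv:2209.14254.
\bibitem{ctmc} I. Cosandal, N. Akar, and S. Ulukus, ``Multi-threshold AoII-optimum sampling policies for continuous-time Markov chain information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, no. 9, 2025.
\bibitem{dual} I. Cosandal, S. Ulukus, and N. Akar, ``Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies,'' arXiv:2606.32010.
\bibitem{harq} K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, ``Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ,'' arXiv:2603.28369.
\bibitem{wait} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
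\bibitem{wiener} Y. Sun, Y. Polyanskiy, and E. Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, 2020.
\bibitem{luby} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol. 47, no. 4, 1993.
\bibitem{gittins} J. C. Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{J. Roy. Statist. Soc. B}, vol. 41, no. 2, 1979.
\bibitem{hj} J. Hoffmann-J\o rgensen, ``Sums of independent Banach space valued random variables,'' \emph{Studia Math.}, vol. 52, 1974.
\bibitem{lawler} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction}. Cambridge Univ. Press, 2010.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem-source}}\label{app-source}
\emph{Part 1.} The number $a(t)$ is the average of $f(0),\dots,f(t)$ with the nonincreasing weights $q_0,\dots,q_t$. Hence $a$ is nondecreasing, and Chebyshev's sum inequality gives $a(t)\le\Phi(t)/(t+1)$. Likewise, $b(t)/\Phi(t)$ is the average of $q_1,\dots,q_t$ with weights $f(1),\dots,f(t)$. It is therefore nonincreasing and at least $q_t$. Dividing by $m(t)$ gives the claims about $a/\Phi$. Finally, $a(2t)\le a(t)\Phi(2t)/\Phi(t)\lesssim a(t)$.

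\emph{Part 2.} Summing \eqref{eq-last} over $n<t$ and over $n<2t$ gives $t\le G(t)m(t)\le2t$. Splitting at the visits to $x$ gives
\[
H(t)=\sum_{s=0}^{t-1}u_s\,b(t-s).
\]
Thus $H(t)\le G(t)b(t)\le2ta(t)$. With $t'=\lceil t/2\rceil$, we also have $H(t)\ge G(t')b(t')\ge t'a(t')\gtrsim ta(t)$.

Now let $y$ be arbitrary. For $t=1$, the expected cost is $f(1)(1-P(x,y))\ge f(1)(1-u_1)=H(1)$. For $t\ge2$, let $s=\lfloor t/2\rfloor$. If the source avoids $y$ in slots $1,\dots,s$, the cost is at least $\Phi(s)\ge H(s)$. Otherwise, at least $s$ slots remain after the first visit, and their conditional expected cost is at least $H(s)$. The claim follows from $H(s)\gtrsim ta(t)$.

\emph{Part 3.} By Assumption B, the expected number of visits to $y$ during $[t,t+2w)$ is at most $2G(w)h_w(t)$. Given a visit during $[t,t+w)$, it is at least $G(w)$. This proves the upper bound. For $y=x$, the expected number of visits during $[t,t+w)$ equals $G(w)h_w(t)$. Given that there is a visit, it is at most $G(w)$. This proves the lower bound.

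\emph{Part 4.} We have $\Phi(w)/4\le H(5w)\le10w\,a(5w)\lesssim wa(w)$.

\section{Proof of Lemma~\ref{lem-upper}}\label{app-upper}
For $w=\infty$, Lemma~\ref{lem-source} gives $\theta_\infty\le2a(\infty)$. So let $w<\infty$ and write $\rho=\rho(w)$. We may assume $\beta<\infty$.

Let $W_k$ be the number of consecutive wrong slots starting at slot $k$. Reading each wrong run backwards gives
\begin{equation}\label{eq-forward}
\sum_{k<K}f(\Delta_k)\le\sum_{k<K}f(W_k).
\end{equation}

\emph{Step 1: Epochs.} Let $S_i$ be the slot of the $i$th firing, and let $D_i=S_i+V_i$ be the slot of the resulting delivery. Epoch $i$ consists of the slots in $[D_i,D_{i+1})$, with $D_0=0$. Let $\cF_i$ be the history up to the firing in slot $S_i$. The estimate in epoch $i\ge1$ is sampled at or after $S_i$. By Assumption A, the variable $V_i$ and the pattern of correct slots and channel events from $D_i$ on are therefore independent of $\cF_i$, with a joint law that does not depend on $i$.

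The gaps $S_{i+1}-S_i$ are thus i.i.d. Their mean $\bar n$ is finite and at least $\mu$. A gap is at least the time that the source, started when the delivered sample was taken, needs in order to avoid that sample for $w$ consecutive slots. By Wald's identity, this time has mean $n_w-1$, where $n_w\triangleq m(w)/q_w\ge w+1$. With Lemma~\ref{lem-source}, this gives
\begin{equation}\label{eq-n}
\bar n\ge\max\{\mu,n_w/2\},\qquad\frac1{\bar n}\le\frac{2a(w)}{\Phi(w)}.
\end{equation}

\emph{Step 2: Cost within an epoch.} Let $L$ be the expected frozen cost of the estimate on epoch $i\ge1$. The wrong runs within the epoch are of three kinds.
\begin{itemize}
\item The run that begins at $D_i$ has length at most $w+V_{i+1}$. It lies within $V_i+w+V_{i+1}$ slots after the sampling slot. Conditioning on the transmission times bounds its expected cost by
\[
\E H(V_i+w+V_{i+1})\lesssim wa(w)+\E[Va(V)].
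\]
\item Each correct slot before $S_{i+1}$ starts an excursion of the source. The first excursion with $R>w$ fires the timer, so the expected number of these excursions is at most $1/q_w$. Each gives a run of length at most $\min(R-1,w+V_{i+1})$. We have $b(t)=\E\Phi(\min(R-1,t))$ and $m(w+V)\le m(w)+Vq_w$. Hence Wald's identity bounds their expected cost by
\[
\frac{\E b(w+V)}{q_w}\le\E\big[a(w+V)(n_w+V)\big].
\]
\item The remaining runs follow the first correct slot after $S_{i+1}$. Their expected total cost is at most $\E H(V)\le2\E[Va(V)]$.
\end{itemize}
Using $a(w+V)\lesssim a(w)+a(V)$ and \eqref{eq-n}, we obtain
\begin{equation}\label{eq-L}
L\lesssim\bar n\big(a(w)+\E a(V)\big)+\E[Va(V)].
\end{equation}

\emph{Step 3: Errors that survive deliveries.} Let $Y_i$ and $Y_i'$ be the numbers of consecutive wrong slots at the beginning and at the end of epoch $i$. Both are at most $w+V_{i+1}$, and both are $\cF_{i+2}$-measurable. We omit the index when only the law matters. Set $\nu\triangleq\E Y+\E Y'$. Then
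\begin{equation}\label{eq-Y}
0<\nu\le2(w+\mu),\qquad\E[Yf(Y)+Y'f(Y')]\lesssim L.
\end{equation}
Call epoch $i\ge1$ \emph{missed} if its first $w$ slots are wrong. This event has probability $1-\rho$ and belongs to $\cF_{i+1}$. Let $J$ be the first epoch from $i$ on that is not missed, and define
\[
Z_i\triangleq\sum_{j=i}^JY_j,\qquad Y^*\triangleq\max_{i\le j\le J}Y_j.
\]
Then $W_{D_i}\le Z_i$. Since $\{j\le J\}\in\cF_j$, we have $\E Z=\E Y/\rho\le z$, where $z\triangleq\nu/\rho$. We claim that
\begin{equation}\label{eq-Z}
\E f(Z)\lesssim f(z)+L/\nu.
\end{equation}

Suppose that $Z_i>4s$ and $Y^*\le s$. Let $j$ be the first index at which the partial sum exceeds $s$. The sum through $j+1$ is at most $3s$, so $j+2\le J$ and $Z_{j+2}>s$. The event that $j\le J$ is this first index belongs to $\cF_{j+2}$, and $Z_{j+2}$ is independent of $\cF_{j+2}$. Hence, as in~\cite{hj},
\[
\Pr(Z>4s)\le\Pr(Y^*>s)+\Pr(Z>s)^2.
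\]
Let $\epsilon=4^{-\alpha}/2$. By Markov's inequality, $\Pr(Z>s)\le\epsilon$ for $s\ge z/\epsilon$. Multiplying by $f(s+1)-f(s)$ and summing over the integers $s\ge0$ gives
\[
2\epsilon\,\E f(Z)\le\E f(Z/4)\le\E f(Y^*)+f(z/\epsilon)+\epsilon\,\E f(Z).
\]
The same holds for $\min(f,M)$ with $M>0$, for which all terms are finite. Subtracting the last term and letting $M\to\infty$ yields $\E f(Z)\lesssim\E f(Y^*)+f(z)$. Moreover,
\[
\E f(Y^*)\le f(z)+\frac{\E[f(Y);Y>z]}\rho\le f(z)+\frac{\E[Yf(Y)]}\nu.
\]
With \eqref{eq-Y}, this proves \eqref{eq-Z}.

\emph{Step 4: Average cost.} Let $C_i$ be the sum of $f(W_k)$ over epoch $i$. It is at most the frozen cost of the epoch plus
\[
Y_i'\,f(Y_i'+Z_{i+1})\le Y_i'\,f(Y_i'+Y_{i+1}+Z_{i+2}).
\]
The variables $Y_i'$ and $Z_{i+2}$ are independent, and $y'f(y)\le yf(y)+y'f(y')$ for all $y,y'\ge0$. Hence \eqref{eq-Y} and \eqref{eq-Z} give, for $i\ge1$,
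\[
\E C_i\lesssim L+\nu\,\E f(Z)\lesssim L+\nu f(\nu/\rho).
\]
If $w\ge\mu$, then $\nu\le4w$, and the last term is $\lesssim wf(w/\rho)$. If $\rho\ge1/2$, the last term is $\lesssim L$. Indeed, $U=Y+Y'$ satisfies $\E[U;U\ge\nu/2]\ge\nu/2$, so $\nu f(\nu/2)\le2\E[Uf(U)]\lesssim L$.

The same estimates show that $\E C_0<\infty$. For $i\ge1$, the event $\{S_i<K\}$ belongs to $\cF_i$, the variable $C_i$ is independent of $\cF_i$, and the $i$th firing has expected price $\bar\kappa$. By \eqref{eq-forward} and the elementary renewal theorem,
\[
\theta_w\le\frac{\E C_1+\bar\kappa}{\bar n}\lesssim\frac{L+wf(w/\rho)+\bar\kappa}{\bar n}.
\]
Substituting \eqref{eq-L} and \eqref{eq-n} completes the proof.

\section{Proof of Lemma~\ref{lem-lower}}\label{app-lower}
We draw the policy's randomness and the sequence of transmission times in advance. A \emph{$w$-block} is one of the windows $\{jw+1,\dots,(j+1)w\}$, $j\ge0$. Rates and fractions refer to expected counts in the first $K$ slots, as $K\to\infty$ along the subsequence that defines $r$. We first record a fact that holds along any subsequence, and also for preemptive policies.

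\begin{lemma}\label{lem-rare}
If at most a fraction $\eta\in(0,1/4]$ of the $w$-blocks contain a correct slot, then $\theta\gtrsim f(w/\eta)$.
\end{lemma}
\begin{proof}
Let $n=\lfloor1/(2\eta)\rfloor\ge2$. For at least a fraction $1-n\eta\ge1/2$ of the blocks, neither the block nor its $n-1$ predecessors contain a correct slot. On such a block, $\Delta_k\ge(n-1)w\ge w/(8\eta)$.
\end{proof}

Let $\cG_k$ be generated by the policy's randomness, the source up to slot $k-1$, and the transmission times of the updates started before slot $k$. Then $\hat X_k$ is $\cG_k$-measurable. Given $\cG_k$, the source continues as a Markov chain from $X_{k-1}$, and the unused transmission times are i.i.d.\ and independent of it. By Lemma~\ref{lem-source},
\begin{equation}\label{eq-frozen}
\E\big[\text{frozen cost of }\hat X_k\text{ on }[k,k+t)\,\big|\,\cG_k\big]\gtrsim ta(t).
\end{equation}

Call slot $k$ \emph{free} if no update started earlier occupies it. For a free slot, let $V_k$ be the channel time that the unused transmission times require, up to and including the first one that is at most $\tm$. It has the law of $V$ and is independent of $\cG_k$ and of the source. Whatever the policy does, the estimate is constant on $[k,k+V_k)$.

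Each update is delivered with probability $\Pr(T\le\tm)$, and at most one is in flight. Hence updates start at rate $r/\Pr(T\le\tm)$. They cost $r\bar\kappa$ per slot and occupy at most a fraction $r\mu$ of the slots.

\emph{Part 1.} Fix an integer $M$. The windows $[k,k+\min(V_k,M))$ that begin at delivery slots are disjoint. Adding their lengths gives $r\,\E\min(V,M)\le1$. Adding their costs with \eqref{eq-frozen} gives $r\,\E[Va(V);V\le M]\lesssim\theta$. We let $M\to\infty$ and add $r\bar\kappa\le\theta$.

\emph{Part 2.} Since $a$ is nondecreasing, $\E[Va(V)]\ge\mu\,\E a(V)$. So Part 1 proves the claim when $r\mu\ge1/2$.

Otherwise, at least half of the slots are free. To each free slot $k$ with $V_k\le M$, attach the window $[k,k+\lceil V_k/2\rceil)$ with weight $1/V_k$. By \eqref{eq-frozen}, a free slot contributes an expected weighted cost $\gtrsim\E[a(V);V\le M]$.

Suppose that the windows of $k_1<\dots<k_n$ contain a common slot. Then $k_i-k_1<V_{k_1}/2$ for all $i$, so $n\le V_{k_1}$. No delivery occurs in $(k_1,k_i]$, so $V_{k_i}\ge V_{k_1}-(k_i-k_1)\ge V_{k_1}/2$. Thus each slot receives total weight at most $2$. It follows that $\E[a(V);V\le M]\lesssim\theta$, and we let $M\to\infty$.

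\emph{Part 3.} On each $w$-block, consider the frozen cost of the estimate in its first slot. This cost is always at most $\Phi(w)$. It is at most the true penalty if the block contains no delivery. By \eqref{eq-frozen},
\begin{equation}\label{eq-block}
a(w)\lesssim\theta+r_w\Phi(w),
\end{equation}
where $r_w\le r$ is the upper limiting number, per slot, of $w$-blocks that contain a delivery.

\emph{Part 4.} Call an update \emph{good} if it is delivered and the source visits its content in one of the $2w$ slots beginning with the delivery. Consider a correct slot in the block that starts at $k>w$. Either its estimate equals $\hat X_{k-w}$, or the estimate was delivered after slot $k-w$ by a good update.

By Lemma~\ref{lem-source}, the source visits $\hat X_{k-w}$ in the block with probability at most $2h_w(w)$. Since $\E T^\circ\le\mu\le w/2$, we have $\Pr(T^\circ\le w)\ge1/2$. So \eqref{eq-rho} bounds this probability by $4\rho(w)$.

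Whatever its content, an update is good with probability at most $4\Pr(T\le\tm)\,\E h_w(T^\circ)$. Hence good updates have rate at most $4r\rho(w)$, and each accounts for at most three blocks. The fraction of blocks with a correct slot is therefore at most
\[
(4+12rw)\rho(w)\le112\rho(w).
\]
If $112\rho(w)\le1/4$, Lemma~\ref{lem-rare} gives $f(w/\rho(w))\lesssim\theta$, and we use $a(w)\le f(w)$. Otherwise, $f(w/\rho(w))\lesssim f(w)$. The claim holds in both cases.

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}
Lemma~\ref{lem-upper} gives the upper bounds. For the lower bound, take a policy with cost $\theta<\infty$ and delivery rate $r$ as in Lemma~\ref{lem-lower}. Part 2 of that lemma bounds $\E a(V)$. It remains to find $w\in\cW$ with $\Psi(w)\lesssim\theta$. If $r=0$, Part 3 gives $\Psi(\infty)\lesssim\theta$. So let $r>0$, and note that $r\le1/\mu\le1$.

Write Part 3 as $c\,a(w)\le\theta+r\Phi(w)$, where $c\in(0,1]$ depends only on $\alpha$. Let $w_1$ be the smallest positive integer with $c\,a(w_1)\le2r\Phi(w_1)$. By Lemma~\ref{lem-source}, $\lfloor1/r\rfloor$ satisfies this inequality, so $w_1\le1/r$. If $w_1>1$, Part 3 at $w_1-1$ gives $c\,a(w_1-1)\le2\theta$. If $w_1=1$, then $a(w_1)\le\E a(V)$. In both cases, $a(w_1)\lesssim\theta$.

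Let $v$ be the smallest integer with $\Pr(V\le v)\ge3/4$. Then $\Pr(V\ge v)>1/4$, so $v\le4\mu\le4/r$ and $a(v)\le4\,\E a(V)$. Hence $w_2\triangleq\max(w_1,v)$ is at most $4/r$, and $w=w_2$ satisfies
\begin{equation}\label{eq-choice}
a(w)\lesssim\theta,\qquad a(w)/\Phi(w)\lesssim r.
\end{equation}
We distinguish two cases.
\begin{itemize}
\item If $\rho(w_2)\ge1/2$, then $w_2\in\cW$. By \eqref{eq-choice} and Part 1, $\Psi(w_2)\lesssim a(w_2)+r\beta\lesssim\theta$.
\item Suppose that $\rho(w_2)<1/2$. Since $\Pr(T^\circ\le w_2)\ge3/4$, there is a $t\le w_2$ such that the source avoids $X_0$ during $[t,t+w_2)$ with probability at least $1/4$. Lemma~\ref{lem-source} gives $a(w_2)\gtrsim f(w_2)$, and then \eqref{eq-choice} gives $w_2\gtrsim1/r$. Take $w=\lceil8/r\rceil$. Since $w_2\le w\lesssim w_2$, this $w$ also satisfies \eqref{eq-choice}. Moreover, $w\ge2\mu$ and $rw\le9$. So $w\in\cW$, and Parts 1 and 4 give $\Psi(w)\lesssim\theta$.
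\end{itemize}

\section{Proof of Corollary~\ref{cor-light}}\label{app-light}
In this proof, constants may depend on $B$. By Lemma~\ref{lem-source}, $a(V)\lesssim(1+V/w)^2a(w)$ and $a(V)\le V$. Hence $\E a(V)\lesssim a(w)$ and $\beta\lesssim w^2$. Lemma~\ref{lem-upper} gives $\theta_w\lesssim a(w)/\rho(w)$.

Now take any policy with cost $\theta<\infty$. The Paley--Zygmund inequality gives $\Pr(V\ge\mu/2)\ge1/(4B)$, so $a(2w)\lesssim\E a(V)\lesssim\theta$. Since $2w\ge2\mu$ and $2rw\le4$, Part 4 of Lemma~\ref{lem-lower} gives $a(2w)/\rho(2w)\lesssim\theta$. Finally, Lemma~\ref{lem-source} and \eqref{eq-rho} give $\rho(2w)\le4\,\E h_w(T^\circ)\le4\rho(w)$. Hence $a(w)/\rho(w)\lesssim\theta$.

\section{Proof of Theorem~\ref{thm-threshold}}\label{app-threshold}
Let $n=N/2$. The states are $\{1,\dots,n\}\times\{0,1\}$. In each slot, the first coordinate is redrawn uniformly, and the second flips independently with probability $n^{-2}$. This source is transitive, and $P$ is symmetric and positive semidefinite. Let $T=n^2$ with probability $1/n$, and $T=1$ otherwise. Then $\mu<n+1$.

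The second coordinate flips by the first return of the first coordinate with probability at most $1/n$. Hence
\[
(1-1/n)^j\le q_j\le(1-1/n)^j+1/n,
\]
which gives $a(t)\lesssim n+t^2/n^2$ for $t\ge n$. With probability bounded away from zero, the second coordinate flips exactly once in the first $n^2$ slots and not at all in the next $n^2$. So $H(2n^2)\gtrsim n^4$, and Lemma~\ref{lem-source} gives $a(n^2)\asymp n^2$. It follows that $\beta\asymp n^3$ and $\E a(V)\lesssim n$.

\emph{Timer policy.} Take $w=\lceil n^{3/2}\rceil\ge\mu$. Then $a(w)\lesssim n$ and $\beta\lesssim w^2$. Consider the event that $T=1$ and that, within $n$ slots, the first coordinate returns and the second does not flip. Its probability is bounded away from zero, so $\rho(w)\gtrsim1$. Lemma~\ref{lem-upper} gives $\theta_w\lesssim n$.

\emph{Threshold policy.} Let $\theta$ be its cost, which we may assume finite, and let $r$ be its delivery rate. Suppose that an update starts in slot $k$, so that $\Delta_k\ge\tau$. With probability at least $1-3/n$, this update takes one slot, the first coordinate changes in slot $k+1$, and the next transmission time also equals one. On this event, $\Delta_{k+1}=\Delta_k+1\ge\tau$, so the delivery in slot $k+1$ is followed by one in slot $k+2$.

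Hence maximal strings of consecutive delivery slots have rate at most $3r/n$. A string of length $\ell$ meets at most $2+\ell/n^2$ blocks of length $n^2$. Thus $r_{n^2}\le6r/n+r/n^2\le7r/n$. By \eqref{eq-block} and Part 1 of Lemma~\ref{lem-lower},
\[
n^2\lesssim a(n^2)\lesssim\theta+rn^3\lesssim\theta+r\beta\lesssim\theta.
\]

\section{Proof of Theorem~\ref{thm-pre}}\label{app-pre}
\emph{Step 1: The channel.} Since $\inf_c\mu_c\ge1$, every $\mu_c$ is at least $\lambda/2$. Equivalently,
\begin{equation}\label{eq-luby}
\Pr(T\le c)\le\frac2\lambda\,\E\min(T,c),\qquad c\ge1.
\end{equation}
Conditioning on $A$ gives $0<\gamma_0\le\gamma\le\min(1,2/\lambda)$.

Let $c_1$ be the smallest integer with $\Pr(T\le c_1)\ge1/2$. For $c\le c_1$, we have $\mu_c\ge c/2$. For $c>c_1$, we have $\mu_c\ge\mu_{c_1}/2$. So a minimizer $c_0$ of $\mu_c$ over $c\le c_1$ satisfies
\[
\mu_{c_0}\le2\lambda,\qquad c_0\le4\lambda.
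\]
Set $\bar h\triangleq h_\lambda(4\lambda)$. By Lemma~\ref{lem-source}, an update delivered under the rule $(x,c_0)$ is useful with probability at least $\bar h$. Therefore,
\begin{equation}\label{eq-hbar}
\bar h\le\gamma_0\mu_{c_0}\le2\gamma_0\lambda.
\end{equation}

\emph{Step 2: Counting updates.} Fix a preemptive policy with cost $\theta$ and a horizon $K$. Let update $i$ start in slot $S_i<K$ and have transmission time $T_i$. Let $A_i\ge1$ be the number of slots after which the policy would discard it if it were not delivered, truncated at $K-S_i$. Given the policy's randomness and the history at $S_i$, this is a bounded stopping time of the source, and it is independent of $T_i$. Since updates do not overlap,
\begin{equation}\label{eq-budget}
\sum_i\min(T_i,A_i)\le K.
\end{equation}
It follows that useful updates have rate at most $\gamma$. For a non-preemptive policy with a timeout, $A_i$ is constant given the history. By Lemma~\ref{lem-source}, changing the content then at most doubles the probability of being useful. So the rate is at most $2\gamma_0$ for such a policy.

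\emph{Step 3: Every preemptive policy has $\theta\gtrsim a(\lambda)$.} Inequality \eqref{eq-frozen} remains valid under preemption. With $t=1$, it gives $\theta\gtrsim a(1)$, which suffices if $\lambda<8$. Otherwise, let $\ell=\lfloor\lambda/8\rfloor$.

Call slot $k\le K$ \emph{exposed} if some update has $S_i<k\le S_i+A_i$ and $k<S_i+T_i<k+\ell$. This event belongs to $\cG_k$. Update $i$ exposes at most $\min(A_i,\ell)$ slots, and none unless $T_i\le A_i+\ell$. Given $A_i=c$, inequality \eqref{eq-luby} bounds the expected number by
\[
\min(c,\ell)\,\frac2\lambda\Big(1+\frac\ell c\Big)\E\min(T,c)\le\frac{4\ell}\lambda\,\E\min(T,c).
\]
By \eqref{eq-budget}, at most half of the slots are exposed in expectation.

Suppose that slot $k$ is not exposed. Then no update started before $k$ is delivered in $(k,k+\ell)$. Condition on $\cG_k$ and on the whole source path. For each update started in $[k,k+\ell)$, the discard time, truncated at slot $k+\ell$, is then determined by the earlier transmission times. These updates occupy at most $\ell$ slots of the window. By \eqref{eq-luby}, the expected number delivered in the window is at most $2\ell/\lambda\le1/4$.

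So, for every source path, the estimate is constant on $[k,k+\ell)$ with conditional probability at least $3/4$. By \eqref{eq-frozen}, the window has expected penalty $\gtrsim\ell a(\ell)$ given $\cG_k$. Each slot lies in at most $\ell$ such windows. Summing over $k$ gives $\theta\gtrsim a(\ell)\gtrsim a(\lambda)$.

\emph{Step 4: The lower bounds.} Consider a correct slot in the $\lambda$-block that starts at $k>4\lambda$. Either its estimate equals $\hat X_{k-4\lambda}$, or it is one of the first $5\lambda$ slots from the delivery of a useful update. The block contains a slot of the first kind with probability at most $2\bar h$. Each useful update accounts for at most six blocks. By \eqref{eq-hbar} and Step 2, at most a fraction $10\gamma\lambda$ of the blocks contain a correct slot.

If $10\gamma\lambda\le1/4$, Lemma~\ref{lem-rare} gives $\theta\gtrsim f(1/\gamma)$, and we use $a(\lambda)\le f(\lambda)$. Otherwise, $f(1/\gamma)\lesssim f(\lambda)$, and we use Step 3. In both cases, $\theta\gtrsim a(\lambda)f(1/\gamma)/f(\lambda)$. For a non-preemptive policy with a timeout, the fraction is at most $16\gamma_0\lambda$, and the same argument applies with $\gamma_0$.

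\emph{Step 5: The upper bounds when $\bar h\ge1/4$.} Use the timer policy with $\tm=c_0$ and $w=2\lambda\ge\mu_{c_0}$. By \eqref{eq-rho}, $\rho(w)\ge\rho(\lambda)\ge\bar h\ge1/4$. At any moment during $V$, its expected remainder is at most $c_0+\mu_{c_0}\le6\lambda$. Iterating Markov's inequality gives $\Pr(V>12\lambda j)\le2^{-j}$. Hence $\E a(V)\lesssim a(\lambda)$ and $\beta\lesssim\lambda a(\lambda)\le\Phi(\lambda)$. Lemma~\ref{lem-upper} gives $\theta_{\rm pre}\le\theta_{\rm to}\lesssim a(\lambda)$. This proves both upper bounds, because $1/\gamma_0\ge1/\gamma\ge\lambda/2$.

\emph{Step 6: The upper bounds when $\bar h<1/4$.} Parts 3 and 4 of Lemma~\ref{lem-source} give $a(\lambda)\gtrsim f(\lambda)$. It therefore suffices to turn an abort rule $(y,A)$ with ratio $\gamma'>0$ into a policy with cost $\lesssim f(1/\gamma')$.

First, cap $A$ at $M=\lceil2/\gamma'\rceil$. This lowers $\Pr(\text{useful})$ by at most
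\[
\Pr(\min(T,A)>M)\le\frac{\gamma'}2\,\E\min(T,A),
\]
so the capped rule has ratio at least $\gamma'/2$. From now on, $A$ denotes the capped time.

The policy works in rounds. Each round applies the capped rule, moved to the current source state by Assumption A. After a delivery, the transmitter waits $5\lambda$ slots before starting the next round. After a discard, it starts the next round at once. The pairs formed by the length of a round and the indicator of its usefulness are i.i.d., and a useful round contains a correct slot. A round lasts at most $M+5\lambda\lesssim1/\gamma'$ slots. By \eqref{eq-luby}, its mean length is at most $11\,\E\min(T,A)$.

By Wald's identity, the expected time to the next correct slot is at most $M+5\lambda+22/\gamma'\lesssim1/\gamma'$, from any slot and any history. Iterating Markov's inequality shows that $W_k$ has an exponential tail on the scale $1/\gamma'$. Hence $\E f(W_k)\lesssim f(1/\gamma')$, and \eqref{eq-forward} bounds the cost. If $A$ is constant, this is a non-preemptive policy with a timeout. Choosing $\gamma'\ge\gamma/2$, or $\gamma'\ge\gamma_0/2$ among the rules that define $\gamma_0$, completes the proof.

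\section{Proof of Theorem~\ref{thm-log}}\label{app-log}
\emph{Upper bound.} Let $\xi\in[0,1]$ be an eigenvalue of $P$ chosen uniformly, counting multiplicity. Then $u_j=N^{-1}\operatorname{tr}P^j=\E\xi^j\ge1/N$. Let $\Lambda=1+\lceil\ln N\rceil$. For $t\ge1$, let $s=\lfloor t/\Lambda\rfloor$, so that $s<t$. For every $j\ge t$, Jensen's inequality gives
\[
u_{j-s}\le u_j^{1-s/j}\le N^{s/j}u_j\le e\,u_j.
\]
Writing $h=h_{5\lambda}$, we obtain $h(t-s)\le e\,h(t)$.

Take any abort rule $(y,A)$. Given $T=t$, a useful update requires $A>s$, and this event is determined by $X_0,\dots,X_s$. It also implies $t\le\Lambda A$. By the Markov property at slot $s$ and Lemma~\ref{lem-source},
\begin{align*}
\Pr(\text{useful}\mid T=t)&\le2h(t-s)\Pr(A>s)\\
&\le2e\,h(t)\Pr(t\le\Lambda A).
\end{align*}
For a constant $c$, Lemma~\ref{lem-source} and the definition of $\gamma_0$ give $\E[h(T);T\le c]\le\gamma_0\,\E\min(T,c)$. Since $A$ is independent of $T$,
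\begin{align*}
\Pr(\text{useful})&\le2e\,\E[h(T);T\le\Lambda A]\\
&\le2e\gamma_0\,\E\min(T,\Lambda A)\le2e\Lambda\gamma_0\,\E\min(T,A).
\end{align*}
Thus $\gamma\le2e\Lambda\gamma_0$. By Theorem~\ref{thm-pre},
\[
\frac{\theta_{\rm to}}{\theta_{\rm pre}}\asymp\frac{f(1/\gamma_0)}{f(1/\gamma)}\lesssim\Lambda^\alpha\lesssim(\log N)^\alpha.
\]

\emph{Lower bound.} Let $N=4^d$ and $T=d$, so that $\lambda=d$. In each slot, the source stays put with probability $1/2$ and is otherwise redrawn uniformly. It is transitive, $P$ is symmetric and positive semidefinite, and $u_t\le2^{-t}+4^{-d}$. A rule with constant $A$ delivers only if $A\ge d$. Hence
\[
\gamma_0\le\frac1d\sum_{t=d}^{6d-1}u_t\le\frac{7\cdot2^{-d}}d.
\]
Now take $y=x$, and let $A$ be the first slot in which the source leaves $x$, capped at $d$. Since $1/2\le u_1\le5/8$, we have $\E\min(T,A)\le8/3$ and $\Pr(\text{useful})\ge2^{-d}$. So $\gamma/\gamma_0\ge3d/56$. For $f(n)=n^\alpha$, Theorem~\ref{thm-pre} gives
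\[
\frac{\theta_{\rm to}}{\theta_{\rm pre}}\asymp\Big(\frac\gamma{\gamma_0}\Big)^\alpha\gtrsim d^\alpha\asymp(\log N)^\alpha.
\]
\end{document}
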